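# Dimension and Inductive Inference with Additional Information

Claude

*Autonomous unpublished manuscript*

A learner receives examples of a language $L$ and a grammar for a related set, such as the complement of $L$, and must converge to a grammar for $L$. We assign to each such task a dimension whose definition does not mention computation. For every nonempty Borel task, relative to all sufficiently strong oracles, the best probability of success is exactly $1/(1+\text{dimension})$. For $\omega$-regular classes with a grammar for the complement, the formula holds with no oracle, and it is decidable whether a team of a given size suffices. The invariant recovers classical topological dimension. Consider turning a program that approximates a point of a compact metric space $X$ into a program for its digits, given the digits as examples. With the best digit system, and relative to all sufficiently strong oracles, the best probability of success is $1/(1+\dim X)$. In the same setting, behaviourally correct conversion is possible exactly when $X$ is countable-dimensional.

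## 1. INTRODUCTION

A programmer is asked to write a grammar for a language $L$. The employer supplies examples of $L$, and also a grammar for the strings that must be excluded. Sometimes this grammar does all the work. If $L$ is known to contain exactly one of $2x$ and $2x+1$ for each $x$, then every excluded number reveals an included one. For other classes the programmer cannot succeed at all. We ask which property of a class accounts for the difference, and how likely success can be in the intermediate cases.

The model is due to Freivalds and Wiehagen [FW79], who showed that it identifies more classes of recursive languages than positive and negative examples do. Fulk [Ful02] used the class above to show that a sequence of eventually correct grammars is less useful than a single correct one. He also obtained a hierarchy in the number of errors of the grammar. Jain and Sharma studied grammars for parts of the target [JS91] and bounds on grammar size [JS93]. The results of [FW79, Ful02] separate criteria by means of particular classes. We know of no structural description of the classes for which a grammar for the complement suffices.

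We give such a description, and we allow any relation between the target and the set that the employer's grammar generates. Our general theorems concern learning *on a cone*, that is, relative to every sufficiently strong oracle. The oracle is shared by the learner and all grammars, and the targets are recursive in it. Some such convention is needed, as we show at the end of Section 3. The results are as follows.

1. A team of $m$ machines solves a task on a cone iff the task has dimension less than $m$. No definability assumption is needed. For nonempty Borel tasks, the best probability of success on a cone is $1/(1+\text{dimension})$ (Theorem 1 and Corollary 1).
2. A closed class is identifiable on a cone from a grammar for the complement iff it is a countable union of closed antichains (Corollary 2). Fulk's class is one such antichain.
3. Behaviourally correct identification on a cone has a similar characterization. For this criterion, a sequence of eventually correct grammars for the complement is as useful as a single correct one (Theorem 2).
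4. For the digit conversion task on a compact metric space, the least dimension over all digit systems is the topological dimension of the space. Some digit system permits behaviourally correct conversion on a cone iff the space is countable-dimensional (Theorem 3).
5. The probability formula holds without oracles for $\omega$-regular classes with a grammar for the complement. For binary expansions of points of $[0,1]^d$, the best probability without oracles is $1/(d+1)$ (Theorem 4).

The closest link between computability and dimension that we know is due to Miller [Mil04] and to Kihara and Pauly [KP22]. The latter show that a Polish space is countable-dimensional iff, relative to some oracle, all of its points have Turing degrees. Their invariant does not distinguish finite dimensions, whereas the probability of learning does. Tsuiki [Tsu01] described finite dimension by codes with undefined digits. Turing [Tur37] observed that approximations do not uniformly yield digits. Topology was applied to learning from examples by de Brecht and Yamamoto [BY10], and bounds of the form $d+1$ occur in replicable statistical learning [DPVV23]. Hoyrup and Rojas [HR17] compared access to a program with access to its output.

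Our proofs borrow locking sequences [BB75], generic enumerations [Sel71], Pitt's simulation of probability by teams [Pit89], and Smith's method of diagonalizing against a team [Smi82]. That a maximal r.e. object often has an r.e. complement is a familiar principle, treated in general by Jeandel [Jea17].

## 2. MATHEMATICAL PRELIMINARIES

For recursion theory we follow [Soa87]. $N$ is the set of natural numbers. A *language* is any subset of $N$, and we identify it with its characteristic sequence in the Cantor space $2^N$. Its complement is $\bar L$, and $L[n]$ is the string of its first $n$ bits. The letters $u,v,w$ denote binary strings, $\preceq$ is the prefix relation, and $[u]$ is the set of sequences extending $u$. For $\alpha\in2^N$ put $\mathrm{Gr}(\alpha)=\{2x+\alpha(x)\mid x\in N\}$.

$W^A_e$ is the set enumerated by grammar $e$ with oracle $A$. A statement holds *on a cone* if there is a $Z$ such that it holds relative to every $A\geq_T Z$. The machines in such a statement may depend on $A$. We put $1/\infty=0$.

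### 2.1. Learning with Additional Information

An *$A$-machine* is a total $A$-recursive function $\mathbf M(u,p)$ of a string and a grammar. The success criteria below come from [Gol67] and [CL82].

**DEFINITION 1.** A *task* is a set $\mathcal P$ of pairs $(L,V)$ of languages. An *$A$-instance* of $\mathcal P$ is a pair $(L,p)$ such that $L$ is $A$-recursive and $(L,W^A_p)\in\mathcal P$.

$\mathbf M$ **Ex**-*succeeds* on $(L,p)$ if $\mathbf M(L[n],p)$ converges to some $e$ with $W^A_e=L$.

$\mathbf M$ **Bc**-*succeeds* on $(L,p)$ if $W^A_{\mathbf M(L[n],p)}=L$ for all but finitely many $n$.

**DEFINITION 2.** A team of $A$-machines *solves* $\mathcal P$ relative to $A$ if, on each $A$-instance, at least one member **Ex**-succeeds.

$\mathcal P$ is **Bc**-*solvable* relative to $A$ if one $A$-machine **Bc**-succeeds on all $A$-instances.

A *probabilistic* machine also reads one fair coin toss with each bit of $L$. We write $\mathrm{pr}^A(\mathcal P)$ for the supremum of all $q\leq 1$ such that some probabilistic $A$-machine **Ex**-succeeds with probability at least $q$ on each $A$-instance.

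We identify a class $\mathcal L$ of languages with its *complement task* $\{(L,\bar L)\mid L\in\mathcal L\}$. From a text for $L$ and a grammar for $\bar L$ one computes the bits of $L$, and from the bits one computes a text. Thus a single machine solves $\mathcal L$ without an oracle iff the recursive members of $\mathcal L$ are identifiable in the sense of [FW79]. Fulk calls this criterion **CTxtEx**.

The next lemma is Pitt's theorem [Pit89], adapted to tasks.

**LEMMA 1.** *$\mathrm{pr}^A(\mathcal P)=1/m$, where $m\in\{1,2,\dots,\infty\}$ is the least size of a team solving $\mathcal P$ relative to $A$, and $m=\infty$ means that no finite team does.*

*Proof.* Choosing a team member at random gives probability $1/m$. It remains to turn a machine whose success probability exceeds $1/(m+1)$ into a team of $m$.

Fix an instance $(L,p)$. Let $b_n$ be the probability that the output never changes after step $n$. These numbers can be approximated from above, and they increase to the probability $b$ of convergence. For $1\leq k\leq m$, member $k$ searches in the limit for the least $n$ with $b_n\geq k/(m+1)$. It takes the finitely many possible outputs at step $n$, discards those seen to enumerate an element of $\bar L$, and conjectures the union of the rest.

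Let $k$ be greatest with $k/(m+1)<b$. Then $1\leq k\leq m$, the search of member $k$ converges to some $n$, and $b-b_n\leq1/(m+1)$. Hence some successful run has converged by step $n$. One of the possible outputs at that step is therefore a grammar for $L$, and member $k$ succeeds. ∎

### 2.2. The Dimension of a Task

We consider assumptions about $(L,V)$ which, apart from a finite part, can be refuted by reading examples and running the employer's grammar.

**DEFINITION 3.** A *theory* $C=(D,R)$ consists of a finite set $D\subseteq N$ and a set $R$ of pairs $(u,E)$, with $E\subseteq N$ finite. We write $(L,V)\in C$ if $D\subseteq V$ and there is no $(u,E)\in R$ with $u\preceq L$ and $E\subseteq V$.

Let $(L,V)\in C$. The theory *settles* $(L,V)$ if $L\subseteq L'$ whenever $(L',V)\in C$. It *locally settles* $(L,V)$ if, for some $n$, this holds for all such $L'$ with $L'[n]=L[n]$.

The *boundary* $\partial_C\mathcal P$ is the set of pairs in $\mathcal P\cap C$ that $C$ does not settle.

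The following recursion is modelled on the inductive dimension of Menger and Urysohn.

**DEFINITION 4.** We put $\dim\mathcal P\leq-1$ iff $\mathcal P=\varnothing$. For $d\geq0$, we put $\dim\mathcal P\leq d$ iff $\mathcal P$ is covered by countably many theories $C$, each with $\dim\partial_C\mathcal P\leq d-1$. The *dimension* is the least such $d$, or $\infty$ if there is none.

$\mathcal P$ is *locally settled* if it is covered by countably many theories $C$, each of which locally settles every pair in $\mathcal P\cap C$.

By induction, passing to a subtask does not increase dimension. It is convenient to unfold the recursion.

**DEFINITION 5.** Suppose a theory $C_s=(D_s,R_s)$ is given for each nonempty sequence $s$ of at most $m$ numbers. A pair in $\mathcal P$ is *pending at $s$* if it lies in $\partial_{C_t}\mathcal P$ for every nonempty $t\preceq s$. Every pair is pending at the empty sequence.

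The family is an *$m$-system* for $\mathcal P$ if, whenever a pair is pending at $s$, we have $|s|<m$ and the pair lies in $C_{sj}$ for some $j$. It is *$A$-effective* if $D_s$ is computed and $R_s$ is enumerated from $A$, uniformly in $s$. *Effective* means $\varnothing$-effective.

Thus $\dim\mathcal P<m$ iff $\mathcal P$ has an $m$-system.

For complement tasks, dimension depends only on inclusion and the Cantor topology. For a closed $K\subseteq2^N$, let $\partial_K\mathcal L$ consist of those members of $\mathcal L\cap K$ that are not $\subseteq$-minimal in $K$.

**LEMMA 2.**

(a) *A union of $m$ tasks of dimension at most $0$ has dimension less than $m$.*

(b) *For $d\geq0$, $\dim\mathcal L\leq d$ iff $\mathcal L$ is covered by countably many closed classes $K$ with $\dim\partial_K\mathcal L\leq d-1$. The class $\mathcal L$ is locally settled iff it is covered by countably many closed $K$ such that each $L\in\mathcal L\cap K$ is minimal in $K\cap[L[n]]$ for some $n$.*

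(c) *If $\mathcal L$ is covered by countably many closed classes $H$ with $\dim(\mathcal L\cap H)\leq d$, then $\dim\mathcal L\leq d$.*

*Proof.* (a) Pool the $m$ covers. The boundary of a theory from the $i$th cover lies in the union of the other $m-1$ tasks. Apply induction.

(b) For closed $K$, the pairs $(L',V)$ with $L'\in K$ and $L'\cap V=\varnothing$ form a theory. It contains $(L,\bar L)$ iff $L\in K$, and it settles that pair iff $L$ is minimal in $K$.

Conversely, for a theory $C=(D,R)$, the class $K=\{L\mid(L,\bar L)\in C\}$ is closed. If $L'\subsetneq L$ both lie in $K$, then $D\subseteq\bar L\subseteq\overline{L'}$. Hence $(L',\bar L)\in C$, and $C$ does not settle $(L,\bar L)$. The same two observations prove the local statement.

(c) The case $d=-1$ is trivial. Otherwise, intersect with $H$ the closed classes that (b) gives for $\mathcal L\cap H$, and pool the results. ∎

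## 3. RESULTS

**THEOREM 1.** *Let $\mathcal P$ be any task and let $m\geq1$.*

(a) *A team of $m$ machines solves $\mathcal P$ on a cone iff $\dim\mathcal P<m$.*

(b) *Suppose that $L$ is recursive and $V$ is r.e. for all $(L,V)\in\mathcal P$. Then relative to every oracle some team of $m$ machines solves $\mathcal P$ iff $\mathcal P$ has an effective $m$-system.*

*Proof.* Every system is effective in some oracle, so the first claim gives sufficiency in both parts.

**CLAIM 1.** *If $\mathcal P$ has an $A$-effective $m$-system, then a team of $m$ solves $\mathcal P$ relative to $A$.*

*Proof.* For a theory $C=(D,R)$, let $\mathrm{Con}_C(V)$ be the set of $x$ such that every language omitting $x$ has a prefix $u$ with $(u,E)\in R$ for some $E\subseteq V$. By compactness, this set can be enumerated uniformly from enumerations of $R$ and $V$. If $(L,V)\in C$, then
$$\mathrm{Con}_C(V)=\bigcap\{L'\mid(L',V)\in C\}\subseteq L,$$
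with equality iff $C$ settles $(L,V)$.

Let $(L,p)$ be an instance and put $V=W^A_p$. A *$k$-candidate* is a sequence $s$ of length $k$ together with numbers $x_1,\dots,x_{k-1}$. It is *good* if

- $(L,V)\in C_{s[i]}$ for $1\leq i\leq k$, and
- $x_i\in L-\mathrm{Con}_{C_{s[i]}}(V)$ for $1\leq i<k$.

Goodness is a Boolean combination of semidecidable conditions, so it is decidable in the limit. Member $k$ takes the least $k$-candidate that currently appears good. It outputs a grammar for $\mathrm{Con}_{C_s}(W^A_p)$ that depends only on $s$ and $p$.

A good $1$-candidate exists. Let $k\leq m$ be greatest such that a good $k$-candidate exists. Member $k$ stabilizes on one, with sequence $s$. If $C_s$ did not settle $(L,V)$, the pair would be pending at $s$. We would then have $k<m$ and a good $(k+1)$-candidate. So $C_s$ settles the pair, and member $k$ succeeds. ∎

For necessity, fix $Z$. We build $B:N\times N\to N\cup\{\#\}$ and use the oracle $A=Z\oplus B$. We suppress $Z$ from the notation. For part (b), take $Z=\varnothing$ and allow only r.e. sets as values of the map $S$ below.

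For a partial function $a$ on $N\times N$, let $a_k$ be the set of numbers among the values $a(k,\cdot)$. We call it the content of *column* $k$. Let $p_k$ be a grammar that enumerates $B_k$ for every $B$. A superscript $a$ restricts a computation to queries that $a$ answers.

We may assume that machines are total for every oracle. Indeed, on input $u$ a machine can repeat the last conjecture it obtains by processing the prefixes of $u$ in order for $|u|$ steps. This preserves both kinds of success.

A *condition* is a pair $c=(a,S)$. Here $a$ is a finite partial function, and $S$ assigns sets to finitely many columns, with $a_k\subseteq S(k)$ for $k\in\operatorname{dom}S$. We use the following terms.

- A condition $(a',S')$ *extends* $c$ if $a'\supseteq a$ and $S'\supseteq S$.
- A finite $b\supseteq a$ is *allowed* by $c$ if $(b,S)$ is a condition.
- A total $B\supseteq a$ *fits* $c$ if $B_k=S(k)$ for all $k\in\operatorname{dom}S$.
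- A column is *fresh* for $c$ if neither $a$ nor $S$ mentions it.

Every condition is fitted by some $B$. Fix $(L,p)$. A condition $c$ *locks* $\mathbf M$ at $(n,e)$ if $\mathbf M^b(L[n'],p)=e$ whenever $b$ is allowed, $n'\geq n$, and the computation is defined. It *defeats* $\mathbf M$ if one of the following holds:

- (D1) no extension of $c$ locks $\mathbf M$;
- (D2) $c$ locks $\mathbf M$ at some $(n,e)$, and $W^B_e\neq L$ for every $B$ fitting $c$.

Locking and defeat pass to extensions.

**CLAIM 2.** *Let $c_0=(a^0,S_0)$ be a condition, $k$ a fresh column, and $\mathbf M_1,\dots,\mathbf M_m$ machines. Suppose that $\mathcal P$ has no $m$-system (in part (b), no effective one). Then, for some $(L,V)\in\mathcal P$, some extension of $c_0$ assigns $V$ to column $k$, assigns $\mathrm{Gr}(L)$ to another column, and defeats every $\mathbf M_i$ on $(L,p_k)$.*

*Proof.* Suppose that the conclusion fails. We construct a system.

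A *guess* is a tuple $\gamma=(a,J,i,n,e)$. Here $a$ is a finite function, $J$ is a finite set of columns outside $\operatorname{dom}S_0\cup\{k\}$, and $1\leq i\leq m$. Put
$$c_\gamma(V)=\bigl(a,\ S_0\cup\{k\mapsto V\}\cup\{j\mapsto a_j\mid j\in J\}\bigr).$$
Thus the columns in $J$ are frozen at their present finite contents. Because of this, countably many guesses will suffice.

A sequence $s=\gamma_1\dots\gamma_r$ is *coherent* if its guesses name distinct machines and $c_0,c_{\gamma_1}(N),\dots,c_{\gamma_r}(N)$ are conditions, each extending the one before. Put $c_s(V)=c_{\gamma_r}(V)$. For empty $s$, put $c_s(V)=(a^0,S_0\cup\{k\mapsto V\})$.

Incoherent sequences receive the unsatisfiable theory. For coherent $s$ with last guess $(a,J,i,n,e)$, let $D_s=a_k$. Let $R_s$ consist of the pairs $(u,b_k)$ such that $b$ is allowed by $c_s(N)$ and either

- $|u|\geq n$ and $\mathbf M_i^b(u,p_k)$ is defined and differs from $e$, or
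- $W^b_e$ contains some $x$ with $u(x)=0$.

Then $(L,V)\in C_s$ iff $c_s(V)$ is a condition, it locks $\mathbf M_i$ at $(n,e)$ on $(L,p_k)$, and $W^b_e\subseteq L$ for every $b$ that it allows.

In part (b), coherence and the sets $R_s$ are r.e. There we let each guess also carry a bound on the time needed to verify coherence. The family is then effective.

Suppose that $(L,V)\in C_s$ is not settled. Take $(L',V)\in C_s$ and $x\in L-L'$. Every $B$ fitting $c_s(V)$ has $W^B_e\subseteq L'$, and hence $x\notin W^B_e$. So $c_s(V)$ defeats $\mathbf M_i$ on $(L,p_k)$, by (D2). It follows that if $(L,V)$ is pending at $s$, then $c_s(V)$ defeats all the machines named in $s$.

Now let $(L,V)\in\mathcal P$ be pending at $s$. Extend $c_s(V)$ by assigning $\mathrm{Gr}(L)$ to a fresh column. Then consider the machines in turn, extending the condition to defeat each one if that is possible. By our supposition, we end with a condition $d$ and a machine $\mathbf M_i$ that no extension of $d$ defeats. This machine is not named in $s$, so $|s|<m$.

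Since (D1) fails, some extension $(a',S')$ of $d$ locks $\mathbf M_i$ at some $(n,e)$. Every $b$ allowed by $(a',S')$ has $W^b_e\subseteq L$, since otherwise $(b,S')$ would satisfy (D2). Put
$$J'=\operatorname{dom}S'-(\operatorname{dom}S_0\cup\{k\}),\qquad\gamma=(a',J',i,n,e).$$
The columns frozen by $s$ have kept their contents, so $s\gamma$ is coherent. Everything allowed by $c_\gamma(V)$ is allowed by $(a',S')$. Hence $(L,V)\in C_{s\gamma}$. We have built an $m$-system, a contradiction. ∎

Assume that $\mathcal P$ has no system of the required kind. We form a chain of conditions by interleaving the following countably many steps.

1. Apply Claim 2 to each $m$-tuple of machines.
2. Define the oracle at each argument, using $\#$ if it is still undefined there. Put each element of each assigned set into its column.
3. For each machine defeated in step 1 on some $(L,p)$ through (D1), and for each $n$, secure two different outputs on prefixes of $L$ of length at least $n$.

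For step 3, first extend the condition so that $\mathbf M(L[n],p)$ is defined, with value $e$ say. The new condition does not lock $\mathbf M$ at $(n,e)$, so a further extension gives a different output.

The union $B$ fits every condition in the chain. For each tuple, the pair $(L,p_k)$ from Claim 2 is an $A$-instance, since one column enumerates $V$ and another enumerates $\mathrm{Gr}(L)$. On this instance each member either diverges or converges to a wrong grammar. Thus no team of $m$ solves $\mathcal P$ relative to $A\geq_T Z$. This completes the proof of the theorem. ∎

For Borel tasks, the failure is not confined to specially constructed oracles.

**COROLLARY 1.** *If $\mathcal P$ is nonempty and Borel, then on a cone*
$$\mathrm{pr}^A(\mathcal P)=\frac1{1+\dim\mathcal P}.$$

*Proof.* The set of oracles relative to which a team of $m$ solves $\mathcal P$ is closed under Turing equivalence. It is Borel, because machines and instances are specified by indices. By Martin's theorem [Mar68, Mar75], such a set either contains a cone or is disjoint from one. By Theorem 1, the first case holds exactly when $\dim\mathcal P<m$. Take a cone inside all of these countably many cones and apply Lemma 1. ∎

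We can now say which closed classes behave like Fulk's example, and what errors in the grammar cost.

**COROLLARY 2.** *Let $\mathcal L$ be closed and let $n\in N$. Let $\mathcal P$ consist of all $(L,V)$ such that $L\in\mathcal L$ and $V$ differs from $\bar L$ in at most $n$ places. One machine solves $\mathcal P$ on a cone iff $\mathcal L$ is a countable union of closed classes $K$ such that*
$$\operatorname{card}(L'-L)>n\quad\text{for all distinct }L,L'\in K.$$
*For $n=0$, this says that $\mathcal L$ is a countable union of closed antichains.*

*Proof.* Given such a union, use the theories "$L\in K$ and $L\cap V=D$", with $D$ finite. They cover $\mathcal P$. Suppose $(L,V)\in\mathcal P$ and $(L',V)$ lie in the same one. Then $L'-L\subseteq\bar L-V$ has at most $n$ elements, so $L'=L$.

Conversely, take a cover of $\mathcal P$ with empty boundaries. For each of its theories $C$, put $K=\{L\in\mathcal L\mid(L,\bar L)\in C\}$. These closed classes cover $\mathcal L$. Suppose that $L,L'\in K$ and $\operatorname{card}(L'-L)\leq n$. For $V=\bar L\cap\overline{L'}$ we have $(L,V)\in\mathcal P\cap C$ and $(L',V)\in C$. Hence $L\subseteq L'$. Now $L-L'$ is empty, so the same argument gives $L'\subseteq L$. ∎

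The displayed condition is known in coding theory, where it describes codes that correct $n$ errors and detect all unidirectional errors [BR82]. For $n>0$, note that our learner sees negative examples, while the learner in Fulk's $\mathbf C^n\mathbf{TxtEx}$ does not.

We turn to semantic convergence.

**THEOREM 2.** *A task is **Bc**-solvable on a cone iff it is locally settled. For a complement task, these are also equivalent to **Bc**-identifiability on a cone from a text for $L$ and a sequence of grammars, all but finitely many of which generate $\bar L$.*

*Proof.* Let $C_0,C_1,\dots$ witness that $\mathcal P$ is locally settled, and let $A$ compute this family. On $(L[n],p)$, choose the least $j$ for which $(L,W^A_p)$ currently appears to lie in $C_j$. Obtain a theory $C$ from $C_j$ by also requiring that the language extend $L[n]$, and conjecture $\mathrm{Con}_C(W^A_p)$. The choice of $j$ stabilizes, and for large $n$ the conjecture is $L$.

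For a complement task, take closed classes $K_j$ as in Lemma 2(b), and let $A$ compute their trees. Suppose we receive a text and a grammar sequence $G$. As in [Ful02], discard each grammar that is seen to enumerate an element of the text. The finitely many grammars that meet $L$ are eventually discarded. The text and the remaining grammars therefore give strings $u_n$, of lengths tending to infinity, almost all of which are prefixes of $L$. At step $n$, take the least $j\leq n$ such that $K_j$ meets $[u_n]$, if there is one, and conjecture
$$\bigcap\{L'\in K_j\cap[u_n]\mid L'\cap W^A_{G(n)}=\varnothing\}.$$
This set is uniformly $A$-r.e. by compactness, and it equals $L$ for large $n$. Conversely, a learner that uses sequences can be given a constant sequence.

For necessity we reuse the conditions from Theorem 1. Fix $\mathbf M$ and $(L,p)$. A condition $(a,S)$ *spoils* $n$ if $e=\mathbf M^a(L[n],p)$ is defined and $W^B_e\neq L$ for all $B$ fitting it. A condition now *defeats* $\mathbf M$ if each of its extensions can be extended to spoil arbitrarily large numbers.

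Suppose that the conclusion of Claim 2 always holds for a single machine, with this notion of defeat. Then the earlier construction, with step 3 spoiling larger and larger numbers, gives an oracle above $Z$ relative to which $\mathcal P$ is not **Bc**-solvable. It therefore suffices to assume that the conclusion fails for some $c_0$, $k$ and $\mathbf M$, and to show that $\mathcal P$ is locally settled.

Assigning $\mathrm{Gr}(L)$ to a fresh column, we obtain the following from this assumption.

$(*)$ *If $(L,V)\in\mathcal P$, and $c$ extends $c_0$ and assigns $V$ to column $k$, then there are an extension $d$ of $c$ and a number $n$ such that no extension of $d$ spoils any $n'\geq n$ on $(L,p_k)$.*

Consider the guesses $\gamma=(a,J,n)$ for which $c_\gamma(N)$, defined as before, is a condition extending $c_0$. Let $C_\gamma$ say the following: $a_k\subseteq V$, and $W^b_e\subseteq L$ whenever $b$ is allowed by $c_\gamma(V)$, $n'\geq n$, and $e=\mathbf M^b(L[n'],p_k)$ is defined. A violation of the second clause is witnessed by a prefix of $L$ and the finite set $b_k\subseteq V$. So $C_\gamma$ is a theory.

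These theories cover $\mathcal P$. Given $(L,V)\in\mathcal P$, take $d=(a',S')$ and $n$ from $(*)$. No $b$ allowed by $d$ gives a violation at any $n'\geq n$, because $(b,S')$ would spoil $n'$. Freezing the extra columns of $d$, as in Claim 2, gives a guess $\gamma$ with $(L,V)\in C_\gamma$.

Finally, let $(L,V)\in\mathcal P\cap C_\gamma$, where $\gamma=(a,J,n)$. Apply $(*)$ to $c_\gamma(V)$. Extending further, we obtain a condition $(a',S')$ and an $n'\geq n$ such that $e=\mathbf M^{a'}(L[n'],p_k)$ is defined and $n'$ is not spoiled. So $W^B_e=L$ for some $B$ fitting $(a',S')$.

Suppose that $(L',V)\in C_\gamma$ and $L'[n']=L[n']$. Each $x\in L$ lies in $W^b_e$ for some finite $b$ with $a'\subseteq b\subseteq B$. This $b$ is allowed by $c_\gamma(V)$, and $\mathbf M^b(L'[n'],p_k)=e$. Hence $x\in L'$. Thus $C_\gamma$ locally settles $(L,V)$. ∎

We next compare Definition 4 with classical dimension. Let $X$ be a nonempty compact metric space with a base $U_0,U_1,\dots$. For $z\in X$ put $V_z=\{i\mid z\in U_i\}$. A *digit system* for $X$ is a continuous map $\pi$ from a closed $K\subseteq2^N$ onto $X$. Its *conversion task* is the Borel task
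$$\mathcal P_\pi=\{(\mathrm{Gr}(\alpha),V_{\pi(\alpha)})\mid\alpha\in K\}.$$
The employer supplies the digits of a point and a program that approximates the point. The learner must find a program for the digits.

A space is *countable-dimensional* if it is a countable union of subspaces of dimension at most $0$. We use the following classical facts about separable metric spaces [Eng95]. The last is due to Nagata [Nag60].

- (F1) A countable union of closed subsets of dimension at most $d$ has dimension at most $d$.
- (F2) $\dim(Y\cup Y')\leq\dim Y+\dim Y'+1$.
- (F3) A compact space of dimension at most $d$ has a digit system in which each point has at most $d+1$ preimages.
- (F4) A countable-dimensional compact space has a digit system in which each point has finitely many preimages.

**THEOREM 3.** *Let $X$ be a nonempty compact metric space.*

(a) *The minimum of $\dim\mathcal P_\pi$ over all digit systems $\pi$ for $X$ is the topological dimension of $X$.*

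(b) *Some $\mathcal P_\pi$ is locally settled iff $X$ is countable-dimensional.*

*Proof.* Fix $\pi:K\to X$. For compact $H\subseteq K$, let $\mathcal P_H$ be the subtask given by the members of $H$. Let $Y(H)$ be the set of points with exactly one preimage in $H$. The restriction of $\pi$ to $H$ is a closed map, so $Y(H)$ is homeomorphic to a subset of $2^N$. Hence $\dim Y(H)\leq0$.

For a theory $C$, the set of $\alpha$ whose pair lies in $C$ is the intersection of an open and a closed subset of $K$. It is therefore a countable union of compact sets. So, given a countable cover of $\mathcal P_H$ by theories, we can write $H$ as a countable union of compact *pieces* $H'$, with each $\mathcal P_{H'}$ contained in one theory of the cover.

**CLAIM 3.** *If $H\subseteq K$ is compact and $\dim\mathcal P_H\leq d$, then $\dim\pi(H)\leq d$.*

*Proof.* We use induction on $d$. The case $d=-1$ is trivial. Take a cover witnessing $\dim\mathcal P_H\leq d$, and a piece $H'$ with theory $C$. For each string $u$, the set
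$$H'_u=\{\alpha\in H'\cap[u]\mid\pi(\alpha)\in\pi(H'-[u])\}$$
is compact. If $\alpha\in H'_u$, then some $\beta\neq\alpha$ in $H'$ has the same image, and $\mathrm{Gr}(\alpha)\not\subseteq\mathrm{Gr}(\beta)$. Thus $\mathcal P_{H'_u}\subseteq\partial_C\mathcal P_H$. By induction, $\dim\pi(H'_u)\leq d-1$. Now
$$\pi(H')=Y(H')\cup\bigcup_u\pi(H'_u),$$
so (F1) and (F2) give $\dim\pi(H')\leq d$. Another use of (F1) gives the claim. ∎

For the upper bounds, associate with each closed $H\subseteq K$ the theory
$$C_H=\{(\mathrm{Gr}(\alpha),V)\mid\alpha\in H,\text{ and }\pi(\alpha)\text{ lies in the closure of }U_i\text{ for all }i\in V\}.$$
Then $(\mathrm{Gr}(\alpha),V_z)\in C_H$ iff $\alpha\in H$ and $\pi(\alpha)=z$.

**CLAIM 4.** *If each point has at most $d+1$ preimages, then $\dim\mathcal P_\pi\leq d$.*

*Proof.* Fix $k$ with $1\leq k\leq d+1$, and consider the pairs whose point has exactly $k$ preimages. For pairwise incomparable strings $u_1,\dots,u_k$, let $H$ consist of those $\alpha\in K\cap[u_1]$ whose image lies in every $\pi(K\cap[u_j])$. The resulting theories $C_H$ cover these pairs. If such a pair lies in $C_H$, then each $[u_j]$ contains exactly one preimage of its point, so the pair is settled. These pairs thus form a task of dimension at most $0$. Apply Lemma 2(a). ∎

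Part (a) follows from the two claims and (F3).

For (b), if all points have finitely many preimages, then the single theory $C_K$ locally settles every pair. With (F4), this gives one direction. Conversely, take a cover witnessing that $\mathcal P_\pi$ is locally settled. Each $\alpha$ in a piece $H'$ has a prefix $u$ such that $\alpha$ is the only preimage of $\pi(\alpha)$ in $H'\cap[u]$. Hence $X$ is the union of the countably many sets $Y(H'\cap[u])$. ∎

By Corollary 1, the best digit system gives success probability $1/(1+\dim X)$ on a cone. The Hilbert cube is not countable-dimensional [Eng95]. By Theorem 2, none of its conversion tasks is even **Bc**-solvable on a cone.

We now remove the oracle in two concrete settings. A class is *$\omega$-regular* if a finite automaton on infinite words accepts exactly its characteristic sequences. Fulk's class is an example. These classes are effectively closed under Boolean operations and projection, and they can effectively be given by deterministic Muller automata [Tho90].

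**THEOREM 4.**

(a) *If $\mathcal L$ is a nonempty $\omega$-regular class, then $\mathrm{pr}^\varnothing(\mathcal L)=1/(1+\dim\mathcal L)$. From an automaton and a number $m$, one can decide whether a team of $m$ solves $\mathcal L$ without an oracle.*

(b) *Every $d\in N$ is the dimension of a closed $\omega$-regular class.*

(c) *Let $d\geq1$. Let $\pi$ read a sequence as $d$ interleaved binary expansions, and give $[0,1]^d$ its standard base of rational boxes. Then $\mathrm{pr}^\varnothing(\mathcal P_\pi)=1/(d+1)$.*

*Proof.* All these tasks have the form $\{(L,\Theta(L))\mid L\in\mathcal L\}$. Here $\Theta$ is a recursive monotone map from strings to finite sets, and $\Theta(L)=\bigcup_n\Theta(L[n])$. For complement tasks, $\Theta(u)=\{x\mid u(x)=0\}$. For the cube, $\Theta(u)$ consists of the $i<|u|$ such that $U_i$ contains every point with an expansion consistent with $u$. One diagonalization will handle both.

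A *$0$-trap* for $\mathcal L$ is a nonempty recursive tree $T$ without leaves, together with a recursive function $g$. The function sends each $u\in T$ to a proper extension in $T$. We require that every branch with infinitely many prefixes of the form $g(u)$ lie in $\mathcal L$. Such branches form a dense $G_\delta$ set of branches.

A *$(k+1)$-trap* is a $0$-trap $T$ together with an algorithm that, given $u\in T$, supplies a number $x$ and a $k$-trap $T'\subseteq T$ for $\mathcal L$. We require that every branch $L$ of $T'$ extend $u$ and contain $x$. For each such $L$, there must also be a branch $L'$ of $T$ with
$$u\preceq L',\qquad x\notin L',\qquad\Theta(L)\subseteq\Theta(L').$$
Thus $x$ can be withdrawn from the target without retracting anything that the employer's grammar has enumerated.

**CLAIM 5.** *If $m\geq1$ and $\mathcal L$ has an $m$-trap, then no team of $m$ solves the task without an oracle.*

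*Proof.* Fix a team. By the recursion theorem, we may use a grammar $p$ in describing its own enumeration. All machines receive this $p$. The construction maintains a string $v$, and $p$ enumerates $\Theta(v)$ for every value that $v$ takes.

There are traps $T_1\supseteq\dots\supseteq T_{m+1}$, with functions $g_i$. Here $T_i$ is an $(m+1-i)$-trap, and $T_1$ is the given one. Each *level* $i\leq m$ has a base $u_i$, a team member $\mathbf M_i$, a conjecture $e_i$ and a witness $x_i$. A level is either *waiting* or *spent*. Between stages, $u_1\preceq\dots\preceq u_m\preceq v\in T_{m+1}$.

The procedure $\mathrm{Start}(i)$ does the following for $j=i,\dots,m$ in order.

1. Replace $v$ by $g_j(v)$, and put $u_j=v$.
2. Among the members not assigned to levels $1,\dots,j-1$, let $\mathbf M_j$ be one whose last mind change along $u_j$ is earliest. Having no mind change counts as earliest. Put $e_j=\mathbf M_j(u_j,p)$.
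3. Let $x_j$ and $T_{j+1}$ be those that $T_j$ supplies at $u_j$. Declare level $j$ waiting.

Begin with the empty string and run $\mathrm{Start}(1)$. At stage $t$, replace $v$ by $g_{m+1}(v)$. Then look for the least level $i$ at which one of the following holds:

- (i) $\mathbf M_i$ gives an output other than $e_i$ on some string between $u_i$ and $v$;
- (ii) level $i$ is waiting and $x_i$ enters $W_{e_i}$ within $t$ steps.

If there is such a level, it *acts*. If (i) holds, run $\mathrm{Start}(i)$. Otherwise, replace $v$ by some $v'\in T_i$ such that $u_i\preceq v'$, $v'(x_i)=0$ and $\Theta(v)\subseteq\Theta(v')$. Such a string exists, by the trap property applied to a branch of $T_{i+1}$ through $v$. Then declare level $i$ spent, let $T_{i+1}$ be the trap that $T_i$ supplies at $v'$, and run $\mathrm{Start}(i+1)$. The witness $x_i$ is kept.

Note that $\Theta(v)$ never decreases. Let $r$ be the least level that acts infinitely often, and let $r=m+1$ if there is none. From some stage on, $T_r$ and all levels $i<r$ are fixed.

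If $r=m+1$, then $v$ eventually grows only through $g_{m+1}$. Let $L$ be its limit. If $r\leq m$, then level $r$ acts through (i) infinitely often, since it acts through (ii) at most once between restarts. The string $v$ always extends the current $u_r$, so the successive bases of level $r$ eventually form an increasing chain. Let $L$ be their limit.

In either case, $L$ is a recursive branch of $T_r$ with infinitely many prefixes of the form $g_r(u)$. So $L\in\mathcal L$. Each prefix of $L$ is eventually a permanent prefix of $v$, and $v$ is itself a prefix of $L$ infinitely often. Hence $W_p=\Theta(L)$, and $(L,p)$ is an instance.

Let $i<r$. Since (i) never again holds at level $i$, the member $\mathbf M_i$ converges on $L$ to $e_i$. The language $L$ is a branch of the final $T_{i+1}$. If the level ends waiting, then $x_i\in L-W_{e_i}$. If it ends spent, then $x_i\in W_{e_i}-L$. So $\mathbf M_i$ fails.

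Suppose that $r\leq m$ and that one of the remaining members converges on $L$. Along sufficiently long prefixes of $L$, every divergent member has changed its mind more recently than every convergent member. A late restart of level $r$ therefore selects a member that has already made its final mind change on $L$. The next action through (i) at level $r$ finds a further mind change on a prefix of $v$. That $v$ is a prefix of the next base, and hence of $L$. This is a contradiction, so all the remaining members diverge. ∎

Now let a deterministic Muller automaton accept $\mathcal L$. Let $F$ be the set of states visited infinitely often in some accepting run, and let $w$ lead to a state of $F$. The *cell* $K_{w,F}$ is the closed class of sequences extending $w$ whose run stays in $F$ after $w$. Its *type* consists of $F$ and the state reached by $w$. The cells cover $\mathcal L$, and there are finitely many types.

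The tree of each cell is a $0$-trap. Indeed, let $g(u)$ extend both $u$ and $w$ by a walk inside $F$ through all states of $F$. In particular, $\mathcal L$ is comeagre in each cell.

For a cell $K$, the class $\partial_K\mathcal L$ is $\omega$-regular, and an automaton for it can be computed. Its dimension depends only on the type of $K$. This follows from Lemma 2(b), since exchanging the prefixes of two cells of the same type is a homeomorphism that preserves inclusion and membership in $\mathcal L$.

**CLAIM 6.** *Let $\mathcal L$ be $\omega$-regular and $k\geq0$. Then $\dim\mathcal L\geq k$ iff some cell $K$ has $\dim\partial_K\mathcal L\geq k-1$. This can be decided, and when it holds a $k$-trap for $\mathcal L$ can be computed.*

*Proof.* We use induction on $k$, uniformly in the automaton. For $k=0$, both sides say that there is a cell, and a cell gives a $0$-trap.

Let $k\geq1$. If all cells have boundary of dimension at most $k-2$, then $\dim\mathcal L\leq k-1$ by Lemma 2(b). Conversely, take a closed cover witnessing $\dim\mathcal L\leq k-1$, and take a cell $K$. By Baire's theorem, some member $H$ of the cover contains a nonempty relatively open subset of $K$. Since $F$ is strongly connected, $H$ contains a cell $K'$ of the same type as $K$. We have $\partial_{K'}\mathcal L\subseteq\partial_H\mathcal L$, so $\dim\partial_K\mathcal L\leq k-2$. This proves the equivalence. Decidability follows by induction, testing one cell of each type.

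Suppose that $\dim\partial_K\mathcal L\geq k-1$. We make the tree of $K$ into a $k$-trap. Given a node $u$, find a cell $K'\subseteq K\cap[u]$ of the same type. The classes
$$H_x=\{L\in K'\mid x\in L\text{ and }L'\subseteq L-\{x\}\text{ for some }L'\in K'\}$$
are $\omega$-regular, and they are closed by compactness. Moreover $\partial_{K'}\mathcal L=\bigcup_x(\mathcal L\cap H_x)$. By Lemma 2(c), some $\mathcal L\cap H_x$ has dimension at least $k-1$.

By induction, we can find such an $x$ and compute a $(k-1)$-trap for $\mathcal L\cap H_x$. It is also a trap for $\mathcal L$. A dense set of its branches lies in the closed class $H_x$, so all its branches do. These are the required data. ∎

If $\dim\mathcal L\geq m$, then Claims 5 and 6 exclude teams of size $m$. If $\dim\mathcal L<m$, take the cells of $\mathcal L$, then the cells of their boundaries, and so on. By Claim 6, the corresponding theories form an effective $m$-system. Claim 1 and Lemma 1 now give (a).

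For (b), a singleton class has dimension $0$, so let $d\geq1$. Put $\tilde0=01$ and $\tilde1=10$. A *block* is a word $b\,(01)^j\,10\,\tilde b$, with $b\in\{0,1\}$ and $j\geq0$. Let $Q$ consist of the infinite concatenations of blocks, together with the *stalled* words $w\,b\,(01)^\omega$, where $w$ is a finite concatenation of blocks. Then $Q$ is closed and $\omega$-regular.

The pairs $01$ and $10$ are incomparable under inclusion. So the only strict inclusions in $Q$ are $w0(01)^\omega\subsetneq w1(01)^\omega$. Let $Q^d$ consist of the interleavings of $d$ members of $Q$.

The members of $Q^d$ with exactly $k$ stalled components form a class of dimension at most $0$. To see this, cover them by the closed classes that fix $k$ components to particular stalled words and leave the others free in $Q$. By Lemma 2(a), $\dim Q^d\leq d$.

For the lower bound, fix $d-k$ components to stalled words and leave $k$ free. By induction on $k$, the resulting tree is a $k$-trap. Given $u$, choose a free component, complete its current block, and continue it with $1(01)^\omega$. The witness is the position of this leading $1$, which can be changed to $0$. Hence $Q^d$ has a $d$-trap, and Claim 5 and (a) give $\dim Q^d\geq d$.

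The same construction gives a $d$-trap for (c). Given $u$, continue the digits of a free coordinate with $1000\ldots$. The witness is the element of $\mathrm{Gr}(\alpha)$ that records this $1$. Continuing with $0111\ldots$ instead removes the witness and names the same point. So $d$ machines do not suffice.

A team of $d+1$ does suffice. For $0\leq k\leq d$, member $k$ searches for the first specification of $k$ coordinates, with eventually constant digit sequences for them, that is consistent with the examples. Its conjecture uses these digits for the specified coordinates. For the other coordinates, it outputs each digit once the employer's approximations determine it. If exactly $k$ coordinates of the point are dyadic rationals, member $k$ succeeds. Lemma 1 completes the proof. ∎

The oracle cannot be removed from Corollary 1 in general. The class of all recursive languages is countable, so it is Borel and has dimension $0$. Without an oracle, it has the same instances as $2^N$. The class $2^N$ contains every $Q^d$, so Theorem 4 gives success probability $0$ for both.

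## 4. CONCLUSIONS

We have measured the value of an employer's grammar by a dimension. On a cone, the least team size for a nonempty task is its dimension plus one (Theorem 1). Whenever such a team exists, its members need only search for consistent theories and deduce their consequences from the employer's grammar. A local form of the same condition characterizes behaviourally correct learning on a cone (Theorem 2).

For digit conversion on compact metric spaces, with the best digit system and on a cone, three criteria of learning match three classical notions. Deterministic identification corresponds to dimension zero, identification with probability bounded away from zero to finite dimension, and behaviourally correct identification to countable dimension (Theorem 3). For $\omega$-regular classes with a grammar for the complement, and for binary expansions in the cube, the probability formula needs no oracle (Theorem 4).

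We have not characterized the oracle-free success probability of arbitrary classes. Nor have we treated faulty grammars combined with positive examples alone.
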